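\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\REG}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{PCA with a complex learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online algorithms with a matrix parameter typically trade regret against running time. We show that this trade-off can be avoided for rank $k$ Principal Component Analysis in $\RR^n$, when the data sequence is arbitrary but fixed in advance.

Our algorithm is Oja's update with a random complex learning rate, drawn once. For dense instances its regret after $T$ trials is at most $k\sqrt{(T/2)\ln(en/k)}$. This is the minimax rate, and the leading constant is asymptotically optimal. The algorithm needs $O(kn^2)$ time per trial and $O(kn)$ memory. For rank one instances, a refinement attains the dimension-free minimax rate $O(\sqrt{kT})$ in amortized time $O(k^2n\log^3(nT))$ per trial. The best previous bounds at comparable cost were larger by factors of order $\sqrt{\log T}$ and $\sqrt{\log(en/k)\log T}$, respectively.
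\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) looks for the rank $k$ projection matrix $P$ that retains as much as possible of the data $x_1,\dots,x_T\in\RR^n$, as measured by $\sum_t\|Px_t\|^2$. In the online version \cite{WK}, the algorithm commits to a random projector $P_t$ before it sees $x_t$, and gains $\|P_tx_t\|^2=\tr(P_t\,x_tx_t^\top)$. Its \emph{regret} is the amount by which its expected total gain falls short of that of the best fixed projector. The rank one matrices $x_tx_t^\top$ are called \emph{sparse} instances. One may also allow \emph{dense} instances, which are arbitrary matrices $0\preceq X_t\preceq I$.

Throughout, let $L=\ln(en/k)$. For $k\le n/2$ and large $T$, the minimax regret is $\Theta(k\sqrt{TL})$ for dense instances and $\Theta(\sqrt{kT})$ for sparse ones \cite{NKW}. Matrix Exponentiated Gradient (MEG) attains both rates, but it eigendecomposes an $n\times n$ matrix in every trial. Hazan, Kale and Warmuth \cite{HKW} asked whether $O(n^2)$ time per trial suffices when $k=1$. Kot{\l}owski and Warmuth \cite{KW} predict with the top $k$ eigenvectors of the covariance matrix plus Gaussian noise, and prove the bounds $2k\sqrt{nT}$ and $2n^{1/4}\sqrt{kT}$. Recently Buzaglo, Garber, Hazan and Shamir \cite{BGHS} came within logarithmic factors of both minimax rates, by running Oja's algorithm with a random heavy-tailed step size. They left the removal of these factors open.

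In this paper we give fast algorithms that attain both minimax rates. The table compares orders of regret and time per trial. The row for \cite{KW} charges $O(kn^2)$ for finding $k$ leading eigenvectors, and the time in the last row is amortized.

\begin{center}
\begin{tabular}{l|ll|ll}
 & dense regret & time & sparse regret & time\\ \hline
MEG \cite{WK,NKW} & $k\sqrt{TL}$ & $n^3$ & $\sqrt{kT}$ & $n^3$\\
Gaussian noise \cite{KW} & $k\sqrt{nT}$ & $kn^2$ & $n^{1/4}\sqrt{kT}$ & $kn^2$\\
Randomized Oja \cite{BGHS} & $k\sqrt{TL\log T}$ & $kn^2$ & $\sqrt{kTL\log T}$ & $k^2n$\\ \hline
Theorem~\ref{t:basic} & $k\sqrt{TL}$ & $kn^2$ & $\sqrt{kTL}$ & $k^2n$\\
Theorem~\ref{t:sparse} & & & $\sqrt{kT}$ & $k^2n\log^3(nT)$
\end{tabular}
\end{center}

The first algorithm maintains a $k$-dimensional subspace of $\mathbb{C}^n$. Its learning rate has a fixed real part and a random imaginary part. Averaging over the imaginary part compensates for the fact that the instances do not commute, and the usual analysis of Hedge then applies. The second algorithm restarts the first one a few times from a data-dependent prior, and hands the directions of large variance over to online least squares.

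\paragraph{Related work.}
Besides \cite{KW}, perturbation methods were studied in \cite{DTTZ,GHM}. Their bounds also grow polynomially with $n$. For $k=1$, the sketches of \cite{AL} and \cite{CDST} give nearly optimal and optimal dense regret, respectively. They use about $T^{1/4}$ products with the cumulative data matrix per trial. For sparse instances, fast rank one updates of the eigensystem \cite{GE} can bring the cost of MEG close to $n^2$, but not below it.

The closest work is \cite{BGHS}. Oja's algorithm \cite{Oja} with a fixed real step can have linear regret \cite{linear}. Building on the potential of \cite{Garber}, the authors of \cite{BGHS} draw the step at random once, track the volume of the evolving subspace, and bound a determinant by extending it to complex steps. Our analysis has the same outline. In \cite{BGHS} complex numbers occur only in the proof, and the heavy tail of the real step costs the factor $\sqrt{\log T}$. We run the algorithm itself at a complex rate. The distribution of that rate, and its derivation from Hirschman's inequality \cite{Hir}, come from the multivariate Golden--Thompson inequality of Sutter, Berta and Tomamichel \cite{SBT}.

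The second algorithm uses several known tools: Frequent Directions \cite{Lib}, least squares by plane rotations \cite{Gen}, and the log-determinant bound of online regression \cite{AW}. Extracting a direction once its residual variance crosses a threshold is an idea used in \cite{BGKL} for a different model of online PCA.

\paragraph{New conjecture.}
The first algorithm stores $O(kn)$ numbers. For $k>1$ the second one stores either the data or its covariance matrix, because it occasionally needs an accurate eigenvector. We conjecture that regret $O(\sqrt{kT})$ is possible with memory $kn\,\mathrm{polylog}(nT)$. We prove this only for $k=1$.

\section{Problem setting}

Fix $1\le k<n$ and a known horizon $T$. (The doubling trick handles an unknown horizon at the cost of a constant factor.) The instances are real symmetric matrices $0\preceq X_t\preceq I$. In the sparse case $X_t=x_tx_t^\top$ with $\|x_t\|\le1$. As in \cite{BGHS}, the adversary is \emph{oblivious}: the sequence does not depend on the algorithm's random choices. In trial $t$ the algorithm plays a real rank $k$ orthogonal projector $P_t$ and then sees $X_t$. Its regret is
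\[
\REG=\lambda_{1:k}(X_{\le T})-\sum_{t=1}^T\E[\tr(P_tX_t)],
\]
where $X_{\le t}=\sum_{s\le t}X_s$, eigenvalues are in decreasing order, and $\lambda_{1:k}=\lambda_1+\dots+\lambda_k$.

We count operations on real numbers. Elementary functions and scalar random draws have unit cost, and an $m\times m$ eigendecomposition costs $O(m^3)$.

Any real matrix $0\preceq W\preceq I$ of integer trace $j$ is the mean of a random rank $j$ projector \cite{WK}. To sample one, lay the eigenvalues end to end on $[0,j)$, draw $u$ uniformly from $[0,1)$, and keep the eigenvectors whose intervals contain one of $u,u+1,\dots$.

A \emph{frame} is a matrix $V\in\mathbb{C}^{n\times j}$ with $V^*V=I$. We write $\orth(A)$ for a frame with the same range as $A$. The matrix $W=\re(VV^*)$ is the average of the projector $VV^*$ and its complex conjugate, so $0\preceq W\preceq I$ and $\tr W=j$. To \emph{round} $V$ means to sample a real rank $j$ projector $P$ with mean $W$. For every real symmetric $X$ we then have
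\begin{equation}\label{e:round}
\E[\tr(PX)\mid V]=\tr(V^*XV).
\end{equation}
Since $W=CC^\top$ for the $n\times2j$ matrix $C=[\re V,\ \im V]$, rounding takes $O(nj^2)$ time.

\section{The algorithm}

The state of the algorithm is a frame $V$ and a real number $\theta$. We use three operations.
\begin{itemize}
\item $\mathsf{start}(\Sigma)$, for a real matrix $\Sigma\succ0$. Draw $\theta$ from the logistic density
\[
\beta(\theta)=\frac{\pi}{2(1+\cosh\pi\theta)}.
\]
Independently, draw an $n\times k$ matrix $G$ of i.i.d.\ standard complex Gaussians, with $\E|G_{ij}|^2=1$. Set $V=\orth(\Sigma^{1/2}G)$.
\item $\mathsf{update}(X,\eta)$, for a real matrix $0\preceq X\preceq I$ and $\eta>0$. Set
\[
V\leftarrow\orth\Big(V+\big(e^{\eta(1+\ii\theta)/2}-1\big)XV\Big).
\]
Almost surely the exponential is not real, so the rank is preserved. The \emph{credit} of this update is $\gamma=\ln\det\big(I+(e^\eta-1)V^*XV\big)$, evaluated at the old $V$.
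\item $\mathsf{drop}(q)$, for a real unit vector $q$. Replace $V$ by a frame with one column fewer, whose range lies in that of $V$ and is orthogonal to $q$.
\end{itemize}

The \emph{basic algorithm} calls $\mathsf{start}(I)$ once. In trial $t$ it plays a rounding of $V$ and then calls $\mathsf{update}(X_t,\eta)$. General priors $\Sigma$ and drops are needed only in the next section. The following lemma compares the total credit with the gain of a fixed projector. Its proof is in the Appendix.

\begin{lemma}\label{l:credit}
Let $\mathsf{start}(\Sigma)$ be followed by a fixed finite list of operations $\mathsf{update}(X_t,\eta_t)$ and $\mathsf{drop}(q_i)$. Assume that the dropped vectors $q_1,\dots,q_h$ are orthonormal, that $h<k$, and that $X_tq_i=0$ for every update after $\mathsf{drop}(q_i)$. Then for every real rank $k$ projector $P$ whose range contains all $q_i$,
\[
\E\sum_t\gamma_t\ \ge\ \sum_t\eta_t\tr(PX_t)-\Big(\lambda_{1:k}(\ln\Sigma)-\tr(P\ln\Sigma)\Big)-k\ln\frac{em}{k},
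\]
where $m=\sum_{j=1}^n\min\{1,\lambda_j(\Sigma)/\lambda_k(\Sigma)\}$.
\end{lemma}

Our first main result follows quickly.

\begin{theorem}\label{t:basic}
The basic algorithm uses $O(kn)$ memory. In each trial it computes the product $X_tV$ and performs $O(k^2n)$ further operations.
\begin{itemize}
\item For dense instances, the rate $\eta=\sqrt{8L/T}$ gives
\[
\REG\le k\sqrt{\tfrac T2\ln\tfrac{en}k}.
\]
\item For sparse instances, the rate $\eta=\sqrt{8kL/T}$ gives
\[
\REG\le\sqrt{\tfrac{kT}2\ln\tfrac{en}k}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The costs are immediate from the description. The eigenvalues $p_1,\dots,p_k$ of $V^*X_tV$ lie in $[0,1]$. At most $\nu$ of them are nonzero, where $\nu=k$ in the dense case and $\nu=1$ in the sparse case. Hoeffding's lemma for Bernoulli variables gives
\[
\gamma_t=\sum_j\ln\big(1+(e^\eta-1)p_j\big)\le\eta\tr(V^*X_tV)+\frac{\nu\eta^2}8 .
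\]
Lemma~\ref{l:credit} with $\Sigma=I$ and $m=n$ gives $\E\sum_t\gamma_t\ge\eta\lambda_{1:k}(X_{\le T})-kL$. By \eqref{e:round},
\[
\REG\le\frac{kL}\eta+\frac{\nu\eta T}8 .
\]
For $\eta=\sqrt{8kL/(\nu T)}$ the right-hand side equals $\sqrt{\nu kTL/2}$.
\end{proof}

The constant in the dense bound cannot be improved. Let the $X_t$ be diagonal with independent fair bits as entries, so that every algorithm has expected gain $kT/2$. Form $k$ disjoint groups of $\lfloor n/k\rfloor$ coordinates, and let the comparator take the best coordinate in each group. By the standard lower bound for experts \cite[Section~3.7]{CBL}, its expected gain exceeds $kT/2$ by $(1-o(1))k\sqrt{(T/2)\ln(n/k)}$, as first $T\to\infty$ and then $n/k\to\infty$.

The proof also gives a bound in terms of the losses $\tr(P(I-X_t))$. Replace Hoeffding's lemma by $\ln(1+(e^\eta-1)p)\le\eta-(1-e^{-\eta})(1-p)$. If the best projector has total loss $B^*$, it follows that the algorithm has expected loss at most $(\eta B^*+kL)/(1-e^{-\eta})$. Given a budget $B\ge B^*$, the tuning of \cite{FS} yields $\REG\le\sqrt{2BkL}+kL$. For $k=1$ this is the MEG bound for variance minimization with $1+\ln n$ in place of $\ln n$, at one complex matrix--vector product per trial. This answers the question of \cite{HKW} for oblivious adversaries.

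\section{The algorithm for sparse instances}

It remains to remove the factor $\sqrt L$ for sparse instances. If the $k$-th eigenvalue of the past data is about $\mu$, then using its covariance as the prior reduces $m$ in Lemma~\ref{l:credit} from $n$ to $O(T/\mu)$. If moreover no direction gains much more than $\mu$, a rate near $1/\sqrt\mu$ gives regret about $k\sqrt{\mu\ln(eT/(k\mu))}$. These terms sum to $O(\sqrt{kT})$ over geometrically growing $\mu\le T/k$. The difficulty is that up to $k-1$ directions may gain far more than $\mu$. We remove them from the stream as they appear.

Assume for now that $T\ge8kL^3$, and put
\[
\delta=\frac{T}{kL}\ge8L^2 .
\]
Shorter horizons are treated at the end of the proof of Theorem~\ref{t:sparse}.

\paragraph{Two subroutines.}
Frequent Directions \cite{Lib} deterministically maintains an $\ell\times n$ matrix $F$ with $0\preceq X_{\le t}-F^\top F\preceq(2T/\ell)I$, in amortized time $O(n\ell)$ per trial. We take $\ell=2\lceil4kL\rceil$ and recompute $\lambda_k(F^\top F)$ every $\lceil\delta/4\rceil$ trials. One trial raises $\lambda_k(X_{\le t})$ by at most $1$, so the latest value $\hat\lambda_t$ (initially $0$) satisfies
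\begin{equation}\label{e:fd}
\lambda_k(X_{\le t})-\delta/2\le\hat\lambda_t\le\lambda_k(X_{\le t}).
\end{equation}
The second subroutine is the Lanczos method. The Appendix proves the form we need.

\begin{lemma}\label{l:lanczos}
Let $\Pi\neq0$ be a projector, and let $R=\Pi R\Pi\succeq0$ have trace at most $T$. A randomly started Krylov space of degree $\tau=O(kL\log T)$ yields a unit vector $q$ in the range of $\Pi$ with the following property. If $\lambda_1(R)\ge\delta$, then $q^\top Rq\ge\lambda_1(R)-T^{-3}$ with probability at least $1-T^{-2}$.
\end{lemma}

\paragraph{Epochs.}
The trials are divided into epochs with levels $\mu=\delta,4\delta,16\delta,\dots$. The epoch of level $\mu$ ends after its first trial with $\hat\lambda_t\ge\mu$. It uses the rate
\[
\eta=\sqrt{\frac{H}{\mu+4\delta}},\qquad
H=\begin{cases}L&\text{in the first epoch,}\\ \ln\big(8eT/(k\mu)\big)&\text{in later epochs.}\end{cases}
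\]
During an epoch the algorithm keeps orthonormal vectors $q_1,\dots,q_h\in\RR^n$, vectors $d_1,\dots,d_h\in\RR^n$, a frame $V$ with $k-h$ columns, and a matrix $M$ stored as a list of outer products. We write
\[
\Pi=I-\sum_{i\le h}q_iq_i^\top,\qquad R=\Pi M\Pi .
\]
Let $S_0$ be the sum of all instances before the epoch. The epoch begins by setting $h=0$ and $M=S_0$, calling $\mathsf{start}(S_0+\frac TnI)$ with fresh randomness, and making an inspection.

An \emph{inspection} repeats the following while $h<k-1$. Obtain $q$ from Lemma~\ref{l:lanczos}, and stop if $q^\top Rq<\mu+2\delta$. Otherwise increase $h$ by one, set $q_h=q$ and $d_h=\sqrt\delta\,q$, and call $\mathsf{drop}(q)$.

\paragraph{Trials.} Trial $t$ has three steps.
\begin{enumerate}
\item Round $V$ to a real projector $P'_t$ of rank $k-h$. Play a rank $k$ projector $P_t$ whose range contains $d_1,\dots,d_h$ and the range of $P'_t$.
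\item Set $r=x_t$. For $i=1,\dots,h$, let $(c_i,s_i)$ be the unit vector in the direction of $(q_i^\top d_i,\ q_i^\top r)$, and rotate:
\[
(d_i,\ r)\leftarrow(c_id_i+s_ir,\ \ c_ir-s_id_i).
\]
The final $r$ is the \emph{residual} $r_t$. Add $r_tr_t^\top$ to $M$.
\item If the squared norms of the residuals since the last inspection, including $r_t$, sum to more than $\delta$, make an inspection. Otherwise the trial is called \emph{ordinary}, and we call $\mathsf{update}(r_tr_t^\top/\|r_t\|^2,\ \eta\|r_t\|^2)$. If $r_t=0$ we skip this call and set $\gamma_t=0$.
\end{enumerate}

Our second main result is the following.

\begin{theorem}\label{t:sparse}
For sparse instances and all $n,k,T$, there is an algorithm with total running time $O(Tk^2n\log^3(nT))$ and
\[
\REG\le27\sqrt{kT}.
\]
\end{theorem}

\begin{proof}
We work with the losses $\|(I-P_t)x_t\|^2$. Let $\tail(S)=\tr S-\lambda_{1:k}(S)$, which is the minimum of $\tr((I-P)S)$ over rank $k$ projectors. The regret is the expected total loss minus $\tail(X_{\le T})$.

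\medskip\noindent\emph{Step 1: invariants.}
By induction, $d_i\perp q_1,\dots,q_{i-1}$, and after the $i$-th rotation $r\perp q_1,\dots,q_i$. That rotation divides $q_i^\top d_i$ by $c_i\in(0,1]$, so $\|d_i\|\ge q_i^\top d_i\ge\sqrt\delta$ at all times. It also preserves $d_id_i^\top+rr^\top$. Hence, if $S$ is the sum of all instances seen so far,
\begin{equation}\label{e:inv}
S+\delta\sum_iq_iq_i^\top=M+\sum_id_id_i^\top .
\end{equation}
Taking traces gives $\tr R\le\tr M\le T$. With $t$ ranging over the epoch, it also gives
\begin{equation}\label{e:trace}
\sum_t\|r_t\|^2+\sum_i(\|d_i\|^2-\delta)=\sum_t\|x_t\|^2 .
\end{equation}
So at most $T/\delta=kL$ trials in the whole game are not ordinary.

In every epoch after the first, \eqref{e:fd} gives
\begin{equation}\label{e:level}
\mu/4\le\lambda_k(S_0)\le T/k .
\end{equation}
The number of epochs is therefore $J\le2+\log_4L\le2\sqrt L$. Also $1\le H\le2L$ in every epoch, so $\eta\le1$. Throughout an epoch,
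\begin{equation}\label{e:cap}
\lambda_k(S)\le\mu+\delta/2+1 .
\end{equation}
Indeed, $\lambda_k(S)\le\mu+\delta/2$ before each of its trials. For the first trial this follows from \eqref{e:cap} for the previous epoch, or from $S_0=0$. For the others it follows from \eqref{e:fd} and the stopping rule.

There are at most $kL+J$ inspections and $J(k-1)$ drops. Thus Lemma~\ref{l:lanczos} is used at most $3kL\le T$ times. The probability that any use fails is at most $1/T$, which contributes at most $1$ to the regret. From now on we condition on the randomness of this subroutine and assume that no use fails. The epochs, the inspections and the vectors $q_i,d_i,r_t$ never depend on $V$ or $\theta$. In each epoch the operations on $V$ therefore form a fixed list satisfying the assumptions of Lemma~\ref{l:credit}.

\medskip\noindent\emph{Step 2: a comparator for one epoch.}
Let $\Pi_i=I-\sum_{j\le i}q_jq_j^\top$, $a_i=q_i^\top Mq_i$ and $b_i=\Pi_iMq_i$. Once $q_i$ is chosen, all later residuals of the epoch are orthogonal to it, so $a_i$ and $b_i$ do not change. For the matrix $R$ from which $q_i$ was obtained, we have $Rq_i=a_iq_i+b_i$, $a_i\ge\mu+2\delta$, and
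\[
\|b_i\|^2=\|Rq_i\|^2-a_i^2\le(\lambda_1(R)-a_i)\,a_i\le T^{-2}.
\]
Summing the differences $\Pi_{i-1}M\Pi_{i-1}-\Pi_iM\Pi_i$ shows that at any moment
\[
M=R+\sum_ia_iq_iq_i^\top+Z,\qquad Z=\sum_i(q_ib_i^\top+b_iq_i^\top).
\]
The trace norm of $Z$ is at most $2k/T\le1$. By \eqref{e:inv},
\[
S\succeq N+Z,\qquad\text{where } N=R+(\mu+\delta)\sum_iq_iq_i^\top .
\]
With \eqref{e:cap} and $\delta\ge8$ this implies
\begin{equation}\label{e:N}
\lambda_k(N)<\mu+\delta,\qquad \tail(N)\le\tail(S)+1 .
\end{equation}

Let $S_1$ be the value of $S$ at the end of the epoch, and let $P$ project onto $k$ leading eigenvectors of the final $N$. Each $q_i$ is an eigenvector of $N$ with eigenvalue $\mu+\delta>\lambda_k(N)$, so it lies in the range of $P$. For the final $M$ we thus have
\begin{equation}\label{e:comp}
\tr((I-P)M)=\tr((I-P)N)\le\tail(S_1)+1 .
\end{equation}

We next bound the gain of $P$ on the set $\mathcal O$ of ordinary trials of the epoch. Every inspection ends with $\lambda_1(R)\le\mu+3\delta$. This follows from Lemma~\ref{l:lanczos} if the threshold test ended it, and from \eqref{e:N} if $h=k-1$. Consequently, at any moment, each unit vector $w$ in the range of the current $\Pi$ satisfies $\sum(w^\top r_t)^2\le\mu+4\delta$, where the sum is over the ordinary trials so far. Those before the last completed inspection contribute at most $\mu+3\delta$, and the rest contribute at most $\delta$.

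Extend $q_1,\dots,q_h$ to an orthonormal basis of the range of $P$. Apply the last bound to each $q_i$ just before it is added, since it gains nothing afterwards. Apply it to the other basis vectors at the end of the epoch. This gives
\begin{equation}\label{e:gain}
\sum_{t\in\mathcal O}\|Pr_t\|^2\le k(\mu+4\delta).
\end{equation}

\medskip\noindent\emph{Step 3: the loss in one trial.}
Let $\Lambda_t\le1$ be the loss in trial $t$, averaged over the rounding only. Let $\kappa_t=\prod_ic_i^2$, and let $g_t=\gamma_t/\eta$ for $t\in\mathcal O$. We claim that
\begin{equation}\label{e:step}
\Lambda_t\le\|r_t\|^2-(1-\eta)g_t+\ln(1/\kappa_t)\qquad(t\in\mathcal O).
\end{equation}
The vector $r_t-\sqrt{\kappa_t}\,x_t$ is a combination of the $d_i$ held at the start of the trial, so it lies in the range of $P_t$. Hence
\[
\kappa_t\|(I-P_t)x_t\|^2=\|(I-P_t)r_t\|^2\le\|(I-P_t')r_t\|^2 .
\]
This proves the claim if $r_t=0$. Otherwise write $\rho=\|r_t\|^2$, which may exceed $1$, and $p=\|V^*r_t\|^2/\rho$. By \eqref{e:round}, $\kappa_t\Lambda_t\le(1-p)\rho$, and so
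\[
\Lambda_t\le\kappa_t\Lambda_t+1-\kappa_t\le\min\{1,(1-p)\rho\}+\ln(1/\kappa_t).
\]
The credit satisfies $e^{\eta g_t}=1+(e^{\eta\rho}-1)p$. Thus $y=\rho-g_t$ lies in $[0,\rho]$, and $1-e^{-\eta y}=(1-p)(1-e^{-\eta\rho})$. Let $\phi(u)=u/(1-e^{-u})$, with $\phi(0)=1$. Since $\phi\ge1$ and $\phi(u)-u=u/(e^u-1)$ is decreasing,
\[
(1-p)\rho=y\,\frac{\phi(\eta\rho)}{\phi(\eta y)}\le y(1+\eta g_t).
\]
Considering $y\le1$ and $y>1$ separately, we get $\min\{1,(1-p)\rho\}\le y+\eta g_t$. This proves \eqref{e:step}.

The logarithms telescope over the epoch. By \eqref{e:trace} and concavity,
\begin{equation}\label{e:logdet}
\sum_t\ln\frac1{\kappa_t}=\sum_i\ln\frac{(q_i^\top d_i)^2}\delta\le k\ln\Big(1+\frac T{k\delta}\Big)\le kL .
\end{equation}

\medskip\noindent\emph{Step 4: the cost of the prior.}
Let $\Sigma=S_0+\frac TnI$, and let
\[
D=\lambda_{1:k}(S_0)-\tr(PS_0)=\tr((I-P)S_0)-\tail(S_0)\ge0 .
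\]
We claim that
\begin{equation}\label{e:prior}
\ln(em/k)\le H,\qquad\lambda_{1:k}(\ln\Sigma)-\tr(P\ln\Sigma)\le\eta D .
\end{equation}
In the first epoch $S_0=0$, and both hold with equality. In a later epoch put $\sigma=\lambda_k(S_0)$. By \eqref{e:level}, $m\le\tr\Sigma/\sigma\le8T/\mu$, which is the first inequality.

For the second, let $(\lambda_j,u_j)$ be the eigenpairs of $S_0$. Put $w_j=1-\|Pu_j\|^2$ for $j\le k$ and $w_j=\|Pu_j\|^2$ for $j>k$. These two groups of nonnegative weights have equal sums. So for every increasing function $\varphi$,
\[
\lambda_{1:k}(\varphi(S_0))-\tr(P\varphi(S_0))=\sum_jw_j\,|\varphi(\lambda_j)-\varphi(\sigma)| .
\]
It therefore suffices to show that for $\varphi(\lambda)=\ln(\lambda+T/n)$, every chord between $\sigma$ and a point $\lambda\ge0$ has slope at most $\eta$. By concavity the steepest chord has $\lambda=0$. Its slope is $\ln(1+\sigma n/T)/\sigma\le\ln(1+n/k)/\sigma\le L/\sigma$. Finally, $\mu\ge4\delta$ and $H\ge1$ give
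\[
\eta\sigma\ge\frac{\mu/4}{\sqrt{2\mu}}\ge\sqrt{\delta/8}\ge L ,
\]
which proves \eqref{e:prior}.

\medskip\noindent\emph{Step 5: summation.}
Lemma~\ref{l:credit} and \eqref{e:prior} give
\[
\E\sum_{t\in\mathcal O}g_t\ge\sum_{t\in\mathcal O}\|Pr_t\|^2-D-\frac{kH}\eta .
\]
Multiply by $1-\eta\in[0,1]$. Then use $M=S_0+\sum_tr_tr_t^\top$ together with \eqref{e:comp} and \eqref{e:gain}:
\begin{align*}
\E\sum_{t\in\mathcal O}\big(\|r_t\|^2-(1-\eta)g_t\big)
&\le\sum_{t\in\mathcal O}\|(I-P)r_t\|^2+D+\eta\sum_{t\in\mathcal O}\|Pr_t\|^2+\frac{kH}\eta\\
&\le\tail(S_1)-\tail(S_0)+1+2k\sqrt{(\mu+4\delta)H}.
\end{align*}
Combine this with \eqref{e:step} and \eqref{e:logdet}, and sum over the epochs. The tails telescope to $\tail(X_{\le T})$. We charge $1$ for each trial that is not ordinary, and $1$ for the failure event of Step~1. This gives
\[
\REG\le\sum_{\text{epochs}}2k\sqrt{(\mu+4\delta)H}\ +\ J(kL+1)+kL+1 .
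\]
The terms outside the sum total at most $6kL^{3/2}\le2.2\sqrt{kT}$. The first epoch contributes $2\sqrt{5kT}\le4.5\sqrt{kT}$.

A later epoch contributes at most $\sqrt{8kT}\sqrt{u\ln(8e/u)}$, where $u=k\mu/T$. This expression increases on $(0,4]$. By \eqref{e:level}, the values of $u$, listed from the last epoch backwards, are at most $4,1,\frac14,\dots$. By Jensen's inequality the later epochs together contribute at most
\[
\sqrt{8kT}\sum_{j\ge0}2^{1-j}\sqrt{\ln(2e\cdot4^j)}\le\sqrt{8kT}\cdot4\sqrt{\ln(8e)}\le20\sqrt{kT}.
\]
Hence $\REG\le27\sqrt{kT}$.

\medskip\noindent\emph{Running time.}
Each rounding, prediction, update and drop costs $O(k^2n)$, and the rotations of a trial cost $O(kn)$. The estimates \eqref{e:fd} cost $O(TnkL+nk^3L^3)$ in total, where $kL^3\le T$.

For $\mathsf{start}$ we form $\sum_sx_s\xi_s^\top+\sqrt{T/n}\,G$, where $s$ ranges over the earlier trials and the $\xi_s\in\mathbb{C}^k$ are independent standard Gaussians. This matrix has the law of $\Sigma^{1/2}G$ and costs $O(Tnk)$ per epoch.

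A product with $R$ costs $O(Tn)$. A Krylov space of $R$ has dimension at most $\min\{n,T+1\}$, so one use of Lemma~\ref{l:lanczos} costs $O(\tau Tn)$, including orthogonalization and the projected eigenproblem. All uses together cost $O(Tnk^2L^2\log T)$. Each of these costs is within the stated bound.

\medskip\noindent\emph{Short horizons.}
If $T<8kL^3$, we instead run projected gradient ascent on $\{W:0\preceq W\preceq I,\ \tr W\le k\}$, starting from $0$ with step $\alpha=\sqrt{k/T}$. The standard bound \cite{Zin} gives regret at most $k/(2\alpha)+\alpha T/2=\sqrt{kT}$. We sample at most $k$ eigenvectors of $W$ as in Section~2 and pad them to rank $k$, which can only increase the gain.

The projection preserves eigenvectors and zero eigenvalues, so $W$ stays supported on the span of the past data. In an orthonormal basis of that span, a trial costs $O(nTk+T^3+k^2n)$. This is $O(k^2nL^3)$, because $L^9=O(n/k)$.
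\end{proof}

Theorem~\ref{t:sparse} matches the minimax rate of \cite{NKW}. We have not optimized its constant, and for realistic $n$ the sparse bound of Theorem~\ref{t:basic} is numerically smaller.

As described, the algorithm stores the data. Alternatively, it can keep $X_{\le t}$ and $M$ as explicit matrices and accumulate online the Gaussian sums for all possible epochs, of which there are at most $2\sqrt L$. For $T\ge8kL^3$ this takes $O(n^2)$ memory and amortized time $O(n^2+k^2n)$ per trial, plus $O(n^2k^2L^2\log T)$ for all inspections together. For $k=1$ the inspections are empty and neither matrix is needed. The memory is then $O(n\log n)$, or $O(n\log^3n)$ for short horizons.

\section{Conclusions}

We gave fast algorithms for online PCA that attain the minimax regret in both standard settings. For dense instances, Oja's update with a random complex rate has the optimal regret, with the asymptotically optimal constant, in $O(kn^2)$ time per trial and $O(kn)$ memory. For sparse instances, restarts and the removal of heavy directions give regret $O(\sqrt{kT})$ in amortized time nearly linear in $n$. Both algorithms reuse their randomness, so unlike MEG and the methods of \cite{AL,CDST} they carry no guarantee against an adversary who reacts to past predictions. We leave that case open, along with the conjecture on memory.

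\appendix

\section{Proof of Lemma~\ref{l:credit}}

We use Hirschman's inequality (\cite{Hir}; see also \cite[Lemma~1.3.8]{Gra}). If $f$ is bounded and continuous on the strip $0\le\re z\le1$ and analytic inside it, then for $0<s<1$,
\[
\ln|f(s)|\le\frac{\sin\pi s}2\int_{\RR}\left(\frac{\ln|f(\ii\theta)|}{\cosh\pi\theta-\cos\pi s}+\frac{\ln|f(1+\ii\theta)|}{\cosh\pi\theta+\cos\pi s}\right)d\theta .
\]
Suppose also that $f$ is entire, $f(0)=1$, and $|f|\le1$ on the imaginary axis. As in \cite{SBT}, discard the first term, divide by $s$, and let $s\downarrow0$. For $s\le1/2$ the remaining kernel is at most $\pi/(2\cosh\pi\theta)$, and it converges to $\beta(\theta)$. Since $\ln|f|$ is bounded above, the reverse Fatou lemma gives
\begin{equation}\label{e:hir}
\re f'(0)\le\E_{\theta\sim\beta}\ln|f(1+\ii\theta)| .
\end{equation}

\medskip\noindent\emph{Averaging over $\theta$.}
Write $P=YY^\top$, where $Y$ is a real frame whose first columns are $q_1,\dots,q_h$, in the order in which they are dropped. Let $U_t(z)=I+(e^{\eta_tz/2}-1)X_t$. Let $U(z)$ be the product of these matrices, with later factors on the left, and define
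\[
f(z)=\det\big(Y^\top U(z)\,\Sigma^{z/2}\,Y\big).
\]
The matrix $U_t(z)$ is normal. Its eigenvalues are $(1-\lambda)+\lambda e^{\eta_tz/2}$, where $\lambda\in[0,1]$ ranges over those of $X_t$. By convexity of $|\cdot|^2$,
\begin{equation}\label{e:conv}
U_t(z)^*U_t(z)\preceq I+(e^{\eta_t\re z}-1)X_t .
\end{equation}
So on the imaginary axis each $U_t(z)$ is a contraction, while $\Sigma^{z/2}$ is unitary. Thus $|f|\le1$ there. Moreover $f$ is entire, it is bounded on the strip, and $f(0)=1$. Differentiating the determinant at the identity and applying \eqref{e:hir}, we get
\begin{equation}\label{e:theta}
\E\ln|f(1+\ii\theta)|^2\ge2f'(0)=\sum_t\eta_t\tr(PX_t)+\tr(P\ln\Sigma).
\end{equation}

\medskip\noindent\emph{Telescoping the volumes.}
Now fix $z=1+\ii\theta$. At any point in the list of operations, let $i$ be the number of drops already made, and let $Y_i$ be $Y$ without its first $i$ columns. Let $U_+$ be the product of the matrices $U_t(z)$ still to come, and put
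\[
\Delta=|\det(Y_i^\top U_+V)|^2 .
\]
An update writes $U_t(z)V=V'C$, where $V'$ is the new frame. It therefore divides $\Delta$ by $|\det C|^2=\det(V^*U_t(z)^*U_t(z)V)$, which is at most $e^{\gamma_t}$ by \eqref{e:conv}.

For $\mathsf{drop}(q)$ with $q=q_{i+1}$, multiply $V$ on the right by a unitary matrix so that $V=[v,\ V']$, where $V'$ is the new frame. This does not change $\Delta$. By assumption $q^\top U_+=q^\top$, so the first row of $Y_i^\top U_+V$ is $(q^\top v,0,\dots,0)$. The old $\Delta$ is thus $|q^\top v|^2\le1$ times the new one.

At the end of the list, $U_+=I$ and $\Delta\le1$. Comparing with the initial frame $\orth(\Sigma^{1/2}G)$ gives
\begin{equation}\label{e:vol}
\sum_t\gamma_t\ge\ln|\det(AG)|^2-\ln\det(G^*\Sigma G),\qquad A=Y^\top U(z)\Sigma^{1/2}.
\end{equation}

\medskip\noindent\emph{Averaging over $G$.}
Given $\theta$, the matrix $AG$ has the law of $(AA^*)^{1/2}G_k$, where $G_k$ is a $k\times k$ standard complex Gaussian matrix. Since $\Sigma^{\ii\theta/2}Y$ is a frame,
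\[
\det(AA^*)\ge|\det(A\,\Sigma^{\ii\theta/2}Y)|^2=|f(z)|^2 .
\]
By Gram--Schmidt, $|\det G_k|^2$ is a product of independent Gamma variables with shapes $1,\dots,k$ and unit scale. With $\psi$ the digamma function,
\[
\E\ln|\det G_k|^2=\sum_{j=1}^k\psi(j)=k\psi(k+1)-k\ge k\ln(k/e).
\]
Hence
\begin{equation}\label{e:num}
\E\ln|\det(AG)|^2\ge\E\ln|f(1+\ii\theta)|^2+k\ln(k/e).
\end{equation}

Let $\sigma_j=\lambda_j(\Sigma)$ and $m_j=\min\{1,\sigma_j/\sigma_k\}$. Then $\sigma_j=m_j\max\{\sigma_j,\sigma_k\}$, and a product of $k$ of these maxima with distinct indices is at most $\sigma_1\cdots\sigma_k$. The Cauchy--Binet formula in the eigenbasis of $\Sigma$, together with $\E|\det G_k|^2=k!$, gives
\[
\E\det(G^*\Sigma G)=k!\sum_{|K|=k}\prod_{j\in K}\sigma_j
\le\sigma_1\cdots\sigma_k\cdot k!\sum_{|K|=k}\prod_{j\in K}m_j
\le\sigma_1\cdots\sigma_k\,m^k .
\]
By Jensen's inequality, $\E\ln\det(G^*\Sigma G)\le\lambda_{1:k}(\ln\Sigma)+k\ln m$. Take expectations in \eqref{e:vol} and insert this bound, \eqref{e:num} and \eqref{e:theta} to obtain the lemma. \qed

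\section{Proof of Lemma~\ref{l:lanczos}}

We follow the classical polynomial argument for Krylov methods; see, e.g., \cite{Saad}. Let $\xi$ be a real standard Gaussian vector in the range of $\Pi$. Let $q$ be a unit vector maximizing $q^\top Rq$ in the span of $\xi,R\xi,\dots,R^\tau\xi$.

Write $\lambda_j=\lambda_j(R)$, assume $\lambda_1\ge\delta$, and put $\epsilon=T^{-3}/2$. Since $\tr R\le T$, the set $K=\{j:\lambda_1/2\le\lambda_j\le\lambda_1-\epsilon\}$ has at most $2T/\delta=2kL$ elements. For an integer $s\geq 0$, consider
\[
p(x)=\Big(\frac x{\lambda_1}\Big)^s\prod_{j\in K}\frac{x-\lambda_j}{\lambda_1-\lambda_j}.
\]
Then $p(\lambda_1)=1$, $p(\lambda_j)=0$ for $j\in K$, and $|p|\le2^{-s}(T/\epsilon)^{2kL}$ on $[0,\lambda_1/2]$. Let $y=p(R)\xi$, and let $\xi_1$ be the coordinate of $\xi$ along a fixed top eigenvector. Expanding in the eigenbasis gives
\[
\lambda_1-\frac{y^\top Ry}{y^\top y}\le\epsilon+T\,4^{-s}(T/\epsilon)^{4kL}\,\frac{\|\xi\|^2}{\xi_1^2}.
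\]
Each of the events $|\xi_1|<T^{-2}/2$ and $\|\xi\|^2>2nT^2$ has probability at most $T^{-2}/2$. Outside them, the right-hand side is at most $2\epsilon$ for some $s=O(kL\log T+\log n)$ that depends only on $n,k,T$. Since $\ln n\le L+\ln T$, the degree of $p$ is $O(kL\log T)$. Taking $\tau=s+\lceil2kL\rceil$ puts $y$ in the Krylov space, and $q$ is at least as good as $y/\|y\|$. \qed

\end{document}
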